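# Learning Non-deterministic Actions: How Many States Must Be Exhausted?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-deterministic action models cannot be learned conclusively from observed transitions, because the learner never knows that she has seen every outcome of a state. We ask at how many states she needs this guarantee. For precondition-free actions with at most $b$ outcomes per state, the answer is $b^{\log_2 3}$ up to a polylogarithmic factor, however many propositions there are. The upper bound is attained by an update learner that is not told $b$ and returns the unique minimal action model. It rests on an exact extremal result: the largest possible number of events of such an action is the number of odd entries in the first $b$ rows of Pascal's triangle. The lower bound holds even for verifying a correct guess. The same exponent governs learning from single executions of a stochastic action with rare events.

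---

Bolander and Gierasimczuk [3] study an agent who infers an action model of dynamic epistemic logic (DEL) from a stream of transitions between states. They show that she can identify a deterministic action conclusively, but a non-deterministic one only in the limit. Their example is a coin that has always landed tails, and may still land heads tomorrow.

What this agent lacks is a guarantee of the form "you have now seen all outcomes at state $s$". With such a guarantee at each of the $2^n$ states over $n$ propositions, she could identify any action. We ask how many guarantees she really needs. Arbitrary preconditions can hide an event at any single state, so in general she needs all of them. We therefore consider the *precondition-free* actions introduced in [3], which include the coin toss. That paper gives an update method for those that have a single event.

With several events, the difficulty is that events mask each other. An event is invisible at every state where another event has the same outcome, and this can happen at all states but one. Nevertheless, the number of guarantees needed can be bounded independently of $n$. Throughout, put
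$$\alpha=\log_2 3\approx 1.585 .$$
If the action has at most $b$ outcomes per state, then $(1+o(1))b^\alpha$ adaptively chosen states suffice, and the exponent is optimal. If the states are fixed in advance, at least $2^b$ are needed. If the learner is shown exact outcome probabilities, $b+1$ are enough.

Section 1 fixes notation and shows that minimal models are unique. Section 2 sets up the learning problem and states the main theorem. We prove the upper bound in Section 3 and the lower bound in Section 4. Section 5 treats stochastic actions. We close with related work and open questions.

## 1 Languages and action types

Let $P$ be a finite set of atomic propositions. A *state* is a subset of $P$, and $\mathrm{lit}(s)$ is the set of literals true in $s$. As in [3], postconditions are conjunctions of literals. Our action models are fully observable and precondition-free, so we identify an event with its postcondition.

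**Definition 1 (Events and actions).** An *event* is a consistent set of literals over $P$. We also write events as conjunctions, with $\top$ for the empty one. The state $s\otimes\psi$ results from $s$ by making the literals of $\psi$ true and leaving the other atoms unchanged. An *action* is a non-empty set $\mathcal A$ of events. Its set of *outcomes* at $s$ and its *branching* are
$$s\otimes\mathcal A=\{s\otimes\psi\mid\psi\in\mathcal A\},\qquad \mathrm{br}(\mathcal A)=\max_{s\subseteq P}|s\otimes\mathcal A| .$$

Clearly $\mathrm{br}(\mathcal A)\le|\mathcal A|$. We will often use that
$$s\otimes\psi=t\quad\text{iff}\quad \mathrm{lit}(t)\setminus\mathrm{lit}(s)\subseteq\psi\subseteq\mathrm{lit}(t).\tag{1}$$

Two actions are *equivalent*, written $\mathcal A\equiv\mathcal B$, if they have the same outcomes at every state. This is the equivalence of [3] restricted to propositional states, which is all that observed transitions can reveal.

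*Example 1.* The coin toss $\{p,\neg p\}$ is equivalent to $\{p,\neg p,\top\}$, since leaving the coin alone always looks like one of the two tosses. The actions $\{p_1,\dots,p_n\}$ and $\{p_1,\dots,p_n,\top\}$ are inequivalent, but they differ only where all the $p_i$ are false.

**Definition 2 (Core).** A state $s$ is *private* to $\psi$ in $\mathcal A$ if $\psi$ is the only event of $\mathcal A$ that leads from $s$ to $s\otimes\psi$. The set of events of $\mathcal A$ that have a private state is $\mathrm{core}(\mathcal A)$.

**Proposition 1.** *We have $\mathrm{core}(\mathcal A)\equiv\mathcal A$, and equivalent actions have the same core. Hence $\mathrm{core}(\mathcal A)$ is the unique minimal action equivalent to $\mathcal A$.*

*Proof.* For a state $t$, let $\mathcal A_t=\{\psi\in\mathcal A\mid\psi\subseteq\mathrm{lit}(t)\}$, and let $M_t$ consist of the inclusion-maximal members of $\mathcal A_t$. By (1), the sets $\mathrm{lit}(t)\setminus\mathrm{lit}(s)$ with $t\in s\otimes\mathcal A$ are exactly the subsets of members of $\mathcal A_t$. So $M_t$ consists of the maximal sets of this form, and $M=\bigcup_tM_t$ depends only on the equivalence class of $\mathcal A$.

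If $\psi\in\mathcal A$ leads from $s$ to $t$, then by (1) so does any member of $M_t$ containing $\psi$. Therefore $M\equiv\mathcal A$ and $\mathrm{core}(\mathcal A)\subseteq M$.

Conversely, take $\psi\in M_t$ and the state $s$ with $\mathrm{lit}(t)\setminus\mathrm{lit}(s)=\psi$. Any event of $\mathcal A$ leading from $s$ to $t$ lies in $\mathcal A_t$ and contains $\psi$, so it equals $\psi$. Thus $s$ is private to $\psi$, and $M=\mathrm{core}(\mathcal A)$. ∎

## 2 Learning action models from experiments

**Definition 3 (Experiments and learners).** An *experiment* on $\mathcal A$ at state $s$ returns the set $s\otimes\mathcal A$. A *learner* is an algorithm that is given $P$, performs adaptively chosen experiments, and halts with an action. It *identifies* $\mathcal A$ if its output on $\mathcal A$ is equivalent to $\mathcal A$.

An experiment does not reveal which event produced which outcome, nor how many events produced it. In the terminology of [3], the learner is proactive and the criterion is finite identification.

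Let $Q(b)$ be the least $q$ such that, for every $P$, some learner identifies all actions of branching at most $b$ with at most $q$ experiments. Define $Q_{\rm ev}(k)$ in the same way for actions with at most $k$ events.

**Theorem 1.** *As $b$ and $k$ tend to infinity,*
$$\Omega\!\left(\frac{b^{\alpha}}{(\log b)^{\alpha+1/2}}\right)\le Q(b)\le b^{\alpha}+O(b^{3/2}),$$
$$k^{\alpha}\,2^{-O(\sqrt{\log k\,\log\log k})}\le Q_{\rm ev}(k)\le k^{\alpha}+O(k^{3/2}).$$

The theorem follows from Theorems 4 and 5 below. For the lower bounds we use the following observation. A *stream* for $\mathcal A$ is an infinite sequence listing exactly the pairs $(s,t)$ with $t\in s\otimes\mathcal A$.

**Lemma 1.** *Let $\mathcal A\subseteq\mathcal B$ be inequivalent actions. A learner that identifies both must, when run on $\mathcal A$, experiment at a state where their outcomes differ. This remains true if it may also read an arbitrary stream for the target free of charge.*

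*Proof.* Otherwise the run on $\mathcal A$ is also a run on $\mathcal B$, and has the same output. For the second claim, note that the finite part of the stream read during this run extends to a stream for $\mathcal B$. ∎

We first show that adaptivity is essential. By analogy with the definite tell-tale sets used in [3], call a set $S$ of states a *tell-tale* for $\mathcal A$ if every action with the same outcomes as $\mathcal A$ on $S$ is equivalent to $\mathcal A$. Call $S$ *$b$-universal* if every assignment to any $b$ atoms occurs in some state of $S$ (cf. [10]).

**Theorem 2.** *Let $1\le b\le|P|$. A set of states is a tell-tale for all actions of branching at most $b$ iff it is $b$-universal.*

*Proof.* [⇒] Suppose that no state of $S$ falsifies all of the literals $l_1,\dots,l_b$, whose atoms are distinct. The action with the $b$ events $l_1,\dots,l_b$ has branching at most $b$. Adding $\top$ gives an inequivalent action with the same outcomes on $S$.

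[⇐] Let $\mathrm{br}(\mathcal A)\le b$, and let $\mathcal B$ agree with $\mathcal A$ on $S$. Suppose $s\otimes\chi\notin s\otimes\mathcal A$ for some state $s$ and some $\chi\in\mathcal B$. For each outcome in $s\otimes\mathcal A$, choose an atom on which it differs from $s\otimes\chi$. Some $s'\in S$ agrees with $s$ on these at most $b$ atoms.

The value of an atom after a given event depends only on its value before. Hence $s'\otimes\chi\notin s'\otimes\mathcal A$, a contradiction. So $s\otimes\mathcal B\subseteq s\otimes\mathcal A$ for all $s$. In particular $\mathrm{br}(\mathcal B)\le b$, and the reverse inclusion follows by symmetry. ∎

A $b$-universal set has at least $2^b$ states. For $b\ge2$ it also has at least $\log_2|P|$ states, since no two atoms can have the same truth values throughout it.

## 3 Learning non-deterministic actions via update

The update method of [3] starts from the action containing all $3^{|P|}$ events and discards those that contradict the data. Its hypothesis space is thus itself an action. We show that a large action must branch widely at some state, so that an experiment there discards many events at once.

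### 3.1 Counting events

Let $w(i)$ be the number of ones in the binary expansion of $i$, and put
$$F(m)=\sum_{0\le i<m}2^{w(i)} .$$
This is the number of odd entries in the first $m$ rows of Pascal's triangle. The function is increasing, with $F(0)=0$ and $F(1)=1$. Separating even and odd $i$ gives
$$F(m)=F(\lceil m/2\rceil)+2F(\lfloor m/2\rfloor).\tag{2}$$
The next lemma is classical; see [12] for a refinement of its first part. We include a proof for completeness.

**Lemma 2.** *For integers $u\ge v\ge0$ we have $F(u+v)\ge F(u)+2F(v)$. Moreover, $F(m)\le m^\alpha$ for all $m\ge 0$.*

*Proof.* We use induction on $u+v$. The case $v=0$ is trivial and the case $u=v$ is (2), so let $u>v\ge1$.

If $u$ and $v$ are not both odd, the pairs $(\lceil u/2\rceil,\lceil v/2\rceil)$ and $(\lfloor u/2\rfloor,\lfloor v/2\rfloor)$ have sums $\lceil(u+v)/2\rceil$ and $\lfloor(u+v)/2\rfloor$. Apply the induction hypothesis to both pairs and use (2).

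If $u=2a+1$ and $v=2c+1$, then $a\ge c+1$, and
$$F(u+v)=3F(a+c+1)\ge\big[F(a+1)+2F(c)\big]+2\big[F(a)+2F(c+1)\big].$$
By (2) and $F(c+1)\ge F(c)$, this is at least $F(u)+2F(v)$.

For the second claim, $(x+1)^\alpha-x^\alpha$ is increasing and equals $2$ at $x=1$. Hence $u^\alpha+2v^\alpha\le(u+v)^\alpha$ whenever $u\ge v\ge0$. Induction with (2) finishes the proof. ∎

**Theorem 3.** *Every set $\mathcal C$ of events over $P$ satisfies*
$$|\mathcal C|\;\le\;2^{-|P|}\sum_{s\subseteq P}F\big(|s\otimes\mathcal C|\big).\tag{3}$$
*In particular, an action of branching $b$ has at most $F(b)\le b^\alpha$ events. The bound $F(b)$ is attained for every $1\le b\le2^{|P|}$.*

*Proof.* We prove (3) by induction on $|P|$. If $P=\emptyset$, then $\mathcal C\subseteq\{\top\}$ and equality holds.

Otherwise fix $p\in P$. Divide $\mathcal C$ into the events that contain $p$, those that contain $\neg p$, and the rest. Deleting the literal on $p$ turns the three parts, without changing their sizes, into sets $\mathcal C_+,\mathcal C_-,\mathcal C_0$ of events over $P\setminus\{p\}$. For $s\subseteq P\setminus\{p\}$, put
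$$x=|s\otimes\mathcal C_+|,\qquad y=|s\otimes\mathcal C_-|,\qquad z=|s\otimes\mathcal C_0| .$$
Sorting the outcomes of $\mathcal C$ by their value on $p$ gives
$$|s\otimes\mathcal C|=x+|s\otimes(\mathcal C_-\cup\mathcal C_0)|\ge x+\max(y,z),$$
$$|(s\cup\{p\})\otimes\mathcal C|=y+|s\otimes(\mathcal C_+\cup\mathcal C_0)|\ge y+\max(x,z).$$
We claim that
$$F\big(x+\max(y,z)\big)+F\big(y+\max(x,z)\big)\ge2\big(F(x)+F(y)+F(z)\big).\tag{4}$$
By symmetry assume $x\ge y$. Lemma 2 gives
$$F\big(x+\max(y,z)\big)\ge F(x+z)\ge F(\max(x,z))+2F(\min(x,z)),$$
$$F\big(y+\max(x,z)\big)\ge F(\max(x,z))+2F(y).$$
Their sum is (4). Now average (4) over $s\subseteq P\setminus\{p\}$ and apply the induction hypothesis to the three parts. The right side of (3) is then at least $|\mathcal C_+|+|\mathcal C_-|+|\mathcal C_0|=|\mathcal C|$.

For sharpness, read states as binary numbers. For each state $t$ with number below $b$ and each $K\subseteq t$, take the event obtained from $\mathrm{lit}(t)$ by deleting the atoms of $K$. These $F(b)$ events are distinct. Every outcome of such an event is a subset of $t$, so its number is below $b$. The events with $K=\emptyset$ produce all $b$ of these states. ∎

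### 3.2 The update learner

For a set $\mathcal H$ of events, the *update* by an experiment on $\mathcal A$ at $s$ replaces $\mathcal H$ with
$$\{\psi\in\mathcal H\mid s\otimes\psi\in s\otimes\mathcal A\}.$$

**Definition 4 (Update learner).** The learner $L$ starts with the set $\mathcal H$ of all events, none of them confirmed. It updates $\mathcal H$ after every experiment and breaks ties in a fixed order.

1. Experiment at $\emptyset$ and at $P$.
2. Experiment at a state $s$ maximising $|s\otimes\mathcal H|$. Repeat until an experiment leaves $\mathcal H$ unchanged.
3. While $\mathrm{core}(\mathcal H)$ contains an unconfirmed event $\psi$, experiment at a state private to $\psi$ in $\mathcal H$. If $\psi$ survives, mark it confirmed.

It then outputs $\mathrm{core}(\mathcal H)$.

*Example 2.* Let $P=\{p,q\}$ and $\mathcal A=\{p,\neg q\}$. Phase 1 reduces the nine events to $\top$, $p$, $\neg q$ and $p\wedge\neg q$. These have four different outcomes at $\{q\}$. The experiment there returns only $\{p,q\}$ and $\emptyset$, so it discards $\top$ and $p\wedge\neg q$. The other two events are confirmed in phase 3.

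**Theorem 4.** *On any action $\mathcal A$ of branching $b$, the learner $L$ outputs $\mathrm{core}(\mathcal A)$. The number of experiments is at most*
$$(b+\sqrt b)^\alpha+b^{3/2}+3=b^\alpha+O(b^{3/2}).$$

*Proof.* No update discards an event of $\mathcal A$, so $\mathcal A\subseteq\mathcal H$ throughout. If $\psi$ survives an experiment at a state private to it in $\mathcal H$, then some event of $\mathcal A$ has the same outcome there, and that event must be $\psi$. So confirmed events belong to $\mathcal A$.

On termination we therefore have $\mathrm{core}(\mathcal H)\subseteq\mathcal A\subseteq\mathcal H$. Proposition 1 gives $\mathcal A\equiv\mathcal H$ and $\mathrm{core}(\mathcal H)=\mathrm{core}(\mathcal A)$.

It remains to count the experiments. An event $\psi$ makes true exactly the atoms in $\emptyset\otimes\psi$, and makes false exactly those outside $P\otimes\psi$. It is thus determined by these two outcomes, so $|\mathcal H|\le b^2$ after phase 1.

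Put $M=(b+\sqrt b)^\alpha$. While $|\mathcal H|>M$, Theorem 3 gives $\mathrm{br}(\mathcal H)>b+\sqrt b$. At most $b$ outcomes are real, so the next experiment of phase 2 discards more than $\sqrt b$ events, and the phase continues. Hence $|\mathcal H|\le M$ after at most $b^{3/2}$ such experiments.

Every later experiment, except the last one of phase 2, discards an event or confirms a new one. Confirmed events are never discarded, so each of the at most $M$ remaining events accounts for at most one experiment. The total is at most $2+b^{3/2}+1+M$. ∎

*Remark.* Theorem 4 also covers the usual non-deterministic STRIPS operators, provided their precondition is known. Suppose all events share a precondition $\varphi$ that is a consistent conjunction of literals. Replace each event $\psi$ by $\psi\cup\{l\in\varphi\mid\neg l\notin\psi\}$. The resulting precondition-free action has, at $s$, the outcomes that the operator has at $s\otimes\varphi$. So it can be learned by experiments at states satisfying $\varphi$.

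The learner needs little space, since the at most $b^2$ survivors of phase 1 can be listed directly from the two results. Choosing experiments, however, is inherently hard.

**Proposition 2.** *With an $\mathsf{NP}$ oracle, $L$ runs in time polynomial in $|P|+b$. A learner without an oracle that identifies every $\mathcal A$ in time polynomial in $|P|+|\mathcal A|$ exists iff $\mathsf P=\mathsf{NP}$.*

*Proof.* Given the list $\mathcal H$, finding a private state is an $\mathsf{NP}$ search problem, and so is finding a state with at least a given number of outcomes. This proves the first claim and the "if" direction.

For the converse, let $\mathcal A$ be the set of consistent terms of a DNF formula; we may assume it is non-empty. The actions $\mathcal A$ and $\mathcal A\cup\{\top\}$ differ exactly at the states that falsify the formula. Simulate the learner on $\mathcal A$. By Lemma 1, the formula is a tautology iff every state used in the run satisfies it. ∎

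## 4 Actions that are hard to learn

We construct an action to which many different events could be added, each visible only in its own region of states. Auxiliary *tag* atoms mark the regions. Using several blocks of atoms lets the hidden events share their masks, which keeps the action small.

Fix integers $h,r\ge1$. Choose $m$ to maximise $\binom hm2^m$, and call the maximum $N$. These numbers sum to $3^h$, so
$$3^h/(h+1)\le N\le3^h ,$$
and Stirling's formula gives $N=\Theta(3^h/\sqrt h)$.

Let $P$ contain disjoint sets $X_1,Y_1,\dots,X_r,Y_r$ with $|X_i|=h$ and $|Y_i|=2h$. Write $X=\bigcup_iX_i$ and $Y=\bigcup_iY_i$. Let $G_i$ be the set of the $N$ events over $X_i$ that have exactly $m$ literals. Since $N\le4^h$, we can give the events $\gamma\in G_i$ distinct tags $\tau_i(\gamma)$, each a maximal consistent set of literals over $Y_i$.

**Definition 5 (Masking action).** The action $\mathcal A_{h,r}$ consists of all events
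$$\gamma\cup\{\neg l\}\cup\rho ,$$
where $1\le i\le r$, $\gamma\in G_i$, $l\in\tau_i(\gamma)$, and $\rho$ is a maximal consistent set of literals over $X\setminus X_i$.

A *hidden event* is a union $\chi=\chi_1\cup\dots\cup\chi_r$ with $\chi_i\in G_i$. Its *region* $R_\chi$ is the set of states that satisfy all the tags $\tau_1(\chi_1),\dots,\tau_r(\chi_r)$.

There are $N^r$ hidden events, and their regions are pairwise disjoint.

**Lemma 3.** *Let $\mathcal A=\mathcal A_{h,r}$, let $\chi$ be a hidden event, and put $\mathcal B=\mathcal A\cup\{\chi\}$. Then:*

1. *$\mathcal A$ and $\mathcal B$ have the same outcomes at every state outside $R_\chi$;*
2. *$\mathcal A\not\equiv\mathcal B$;*
3. *$\mathrm{br}(\mathcal B)\le(2hr+1)2^{hr}$ and $|\mathcal B|\le(2hr+1)2^{h(r+1)}$.*

*Proof.* 1. If $s\notin R_\chi$, then for some $i$ a literal $l\in\tau_i(\chi_i)$ is false in $s$. Let $\rho$ be the set of literals over $X\setminus X_i$ that are true in $s\otimes\chi$. The event $\chi_i\cup\{\neg l\}\cup\rho$ belongs to $\mathcal A$ and leads from $s$ to $s\otimes\chi$.

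2. Choose $s\in R_\chi$ falsifying every literal of $\chi$. This is possible because $R_\chi$ constrains only $Y$. Suppose that an event $\gamma\cup\{\neg l\}\cup\rho$ of $\mathcal A$, with $\gamma\in G_i$, leads from $s$ to $s\otimes\chi$. By (1) it contains $\chi$, so $\chi_i\subseteq\gamma$. Both sets have $m$ literals, so $\gamma=\chi_i$. Then $l\in\tau_i(\chi_i)$ is true in $s$, and the event changes an atom of $Y$. But $\chi$ changes no atom of $Y$, a contradiction.

3. An event of $\mathcal B$ changes at most one atom of $Y$ and none outside $X\cup Y$. This gives the bound on branching. Finally, $|\mathcal A|\le r\cdot N\cdot2h\cdot2^{h(r-1)}$ and $N\le2^{2h}$. ∎

**Theorem 5.** *The lower bounds of Theorem 1 hold for every $P$ with at least $3\log_2b$, respectively $3\log_2k$, atoms. They hold even if the learner may also read a stream for the target.*

*Proof.* By Lemmas 1 and 3, a learner that identifies $\mathcal A_{h,r}$ and all the actions $\mathcal A_{h,r}\cup\{\chi\}$ must, on $\mathcal A_{h,r}$, experiment in every region. This takes $N^r$ experiments. The construction uses $3hr$ atoms.

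*Branching.* For $b\ge6$, take $r=1$ and the largest $h$ with $(2h+1)2^h\le b$. All the actions involved have branching at most $b$. Also $h\le\log_2b$ and $2^h>b/(4h+6)$. Therefore
$$N=\Theta\big((2^h)^\alpha/\sqrt h\big)=\Omega\big(b^\alpha/(\log b)^{\alpha+1/2}\big).$$

*Number of events.* For large $k$, put $\ell=\log_2k$, $h=\lceil\sqrt{\ell\log_2\ell}\,\rceil$ and $r=\lfloor\ell/h\rfloor-2$. Then $\ell-3h\le hr\le\ell-2h$. All the actions involved have at most $(2\ell+1)2^{\ell-h}\le k$ events, and
$$\log_2N^r\ge\alpha hr-r\log_2(h+1)\ge\alpha\ell-O\big(\sqrt{\ell\log\ell}\big).\qquad ∎$$

Every tell-tale for $\mathcal A_{h,r}$ must also meet all $N^r$ regions. So the lower bounds apply even to an agent who has guessed the action correctly and only wants to verify her guess.

## 5 Learning stochastic actions

The exponent $\alpha$ persists when the learner sees only one outcome at a time. A *$(b,\varepsilon)$-action* is a probability distribution $\mu$ on events whose support has branching at most $b$, and in which every event of the support has probability at least $\varepsilon$. An *execution* at a chosen state $s$ returns $s\otimes\psi$ for a fresh draw $\psi\sim\mu$. The learner knows $b$ and $\varepsilon$ and may be randomised. With probability at least $2/3$, it must output an action equivalent to the support of $\mu$.

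**Theorem 6.** *Let $b\ge6$. For every $P$, the $(b,\varepsilon)$-actions can be learned with $O(\varepsilon^{-1}b^\alpha\log b)$ executions. If $\varepsilon\le b^{-4}$ and $|P|\ge3\log_2b$, then $\Omega\big(\varepsilon^{-1}b^\alpha/(\log b)^{\alpha+1/2}\big)$ executions are necessary.*

*Proof.* Let $q$ be the bound of Theorem 4. Run $L$ for at most $q$ experiments, answering each by the set of outcomes seen in $\lceil\varepsilon^{-1}\ln(3bq)\rceil$ executions. The correct run involves at most $bq$ outcomes, and each is missed with probability at most $1/(3bq)$. So the simulation follows the correct run with probability at least $2/3$.

For the lower bound, take $\mathcal A=\mathcal A_{h,1}$ with $h$ as in the branching case of Theorem 5, and let $K=|\mathcal A|$. Then $KN\le2h\,9^h\le b^4$, so $\varepsilon\le1/(KN)\le1/(2K)$. Let $\mu$ be uniform on $\mathcal A$. For each hidden event $\chi$, put
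$$\mu_\chi=(1-\varepsilon)\mu+\varepsilon\delta_\chi ,$$
where $\delta_\chi$ is the point mass at $\chi$. All these distributions are $(b,\varepsilon)$-actions.

Let $D$ and $D'$ be the outcome distributions of $\mu$ and $\mu_\chi$ at a state $s$. Since $D'\ge(1-\varepsilon)D$, their Kullback–Leibler divergence satisfies
$$\mathrm{KL}(D\,\|\,D')\le-\ln(1-\varepsilon)\le2\varepsilon .$$
If $s\notin R_\chi$, then $\pi=D(s\otimes\chi)\ge1/K$ by Lemma 3. Summing over the common support, we get the better bound
$$\mathrm{KL}(D\,\|\,D')\le\sum_t\frac{(D(t)-D'(t))^2}{D'(t)}\le\frac{\varepsilon^2}{1-\varepsilon}\cdot\frac{1-\pi}{\pi}\le2\varepsilon^2K\le\frac{2\varepsilon}N .$$

Suppose a learner uses at most $T$ executions. The $N$ regions are disjoint, so for some $\chi$ the expected number of executions in $R_\chi$ under $\mu$ is at most $T/N$. By the chain rule, the divergence between the distributions of whole runs under $\mu$ and $\mu_\chi$ is at most $4\varepsilon T/N$.

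The two supports are inequivalent, so these distributions have total variation distance at least $1/3$. Pinsker's inequality gives $4\varepsilon T/N\ge2/9$, that is, $T\ge N/(18\varepsilon)$. ∎

Exact probabilities change the picture, because a masked event still contributes its weight.

**Proposition 3.** *If experiments return exact outcome distributions, then any distribution on events whose support $\mathcal A$ has branching $b$ can be recovered with $b+1$ experiments.*

*Proof.* Write $\psi^+$ and $\psi^-$ for the sets of atoms that occur positively and negatively in $\psi$. An experiment at $\emptyset$ reveals $U=\{\psi^+\mid\psi\in\mathcal A\}$, which has at most $b$ members. Now experiment at $P\setminus u$ for every $u\in U$. The outcome $(P\setminus u)\otimes\psi$ contains $u$ iff $\psi^+\supseteq u$. It equals $P\setminus\psi^-$ when $\psi^+=u$.

Process the sets $u\in U$ in order of decreasing size. When $u$ is reached, the events with $\psi^+\supsetneq u$ and their probabilities are known. Subtract their contributions from the outcome distribution at $P\setminus u$. The mass remaining at each $t\supseteq u$ is the probability of the event with $\psi^+=u$ and $\psi^-=P\setminus t$. ∎

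## 6 Conclusions and related work

A precondition-free action of branching $b$ can be identified conclusively by exhausting about $b^{\log_2 3}$ states. The update method achieves this with well-chosen experiments, and no method achieves a smaller exponent. To our knowledge, this question has not been studied before.

**Related work.** The framework and the update method come from [3]. The observation behind phase 1, that a single event is determined by its outcomes at $\emptyset$ and $P$, appears in an untypeset comment in the arXiv source of that paper. The learning algorithms in its sequels [4,5] target deterministic actions, as does the version-space approach of Aineto and Scala [1]. Our tell-tales are teaching sets in the sense of Goldman and Kearns [8].

Overlapping effects are a familiar obstacle in stochastic planning. Pasula, Zettlemoyer and Kaelbling [11] search for the effects heuristically. Walsh et al. [14] learn their probabilities when the effects are given. They leave learning the effects to future work, pointing to an NP-hardness result in [11].

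The closest setting to ours is that of Verma, Karia and Srivastava [13], who learn non-deterministic and stochastic models by querying a simulator. Their main theorems concern soundness, completeness and convergence, and do not bound the number of queries.

For learning from given trajectories, Juba and Stern [9] assume independent effects on individual atoms. Deng and Juba [7] remove that assumption and obtain polynomial bounds when the number of events is bounded by a constant. Their learner cannot choose states and must produce a safe model, so the tasks differ. Theorem 6 shows that, once states can be chosen, the possible transitions can be learned from a number of executions that is polynomial in $b$ and $1/\varepsilon$ and independent of $|P|$.

Bollobás and Radcliffe [6] and Bollobás and Leader [2] determined the largest number of subcubes of each dimension contained in $b$ vertices of a hypercube; see also Simon [12]. Summed over all dimensions, their bound is $F(b)$. That sum is the special case of Theorem 3 in which all outcomes lie in one fixed set of $b$ states. In our theorem the outcome set varies with the initial state. The three-way split in our proof follows the argument in [6,12], while the averaged statement (3) and inequality (4) handle this variation. The use of blocks in Section 4 resembles the standard construction of depth-three circuits for majority.

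**Further directions.** The exponent is settled, but the lower-order factors in Theorem 1 are not. Nor do we know the optimal number of executions in Theorem 6 when $\varepsilon$ is larger than $b^{-4}$. It would also be interesting to determine how few rounds of adaptivity suffice for polynomially many experiments, and what happens when the learner must reach each experimental state by executing her own actions.
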